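# Sharpe Ratio Inference When a Linear Return Signal Cannot Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased confidence intervals for the Sharpe ratio of a portfolio sorted on true expected returns need forecasts that converge faster than $T^{-1/4}$. With many weak features, no forecast converges at all. We show that inference remains possible. We study the exact decile long–short portfolio and its logistic smoothing, with $T$ independent dates, $p$ features and $N\ge(p+T)\log^3T$ assets. Expected returns are linear in the features, without sparsity, and the Sharpe ratio is of order one. The features are IID from an unknown sub-Gaussian law, which must have a regular density for the exact sort. The covariance matrix of the factor returns is bounded and unknown. The minimax rate for the Sharpe ratio is $\min\{1,T^{-1/2}(1+p/T)\}$, so uniformly consistent estimation is possible exactly when $p=o(T^{3/2})$. For $p=O(T)$, under a nondegeneracy condition, we give confidence intervals with asymptotically exact coverage and length of order $T^{-1/2}$. The general estimator is not computationally efficient. A version built from cross-sectional averages works when $p=O(T)$, the features have a Gaussian component, and $N$ is a large enough power of $T$.

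## 1 Introduction

A set of firm characteristics is valuable if an investor who knew the implied expected returns could profit from them. A common yardstick is the Sharpe ratio of the portfolio that buys the top decile of expected returns and sells the bottom decile. We call this the oracle Sharpe ratio. In practice, expected returns must be estimated from about as many months as there are features. Gu, Kelly and Xiu (2020), for example, use 920 features and 720 months. Can we obtain a confidence interval for the oracle Sharpe ratio when the signal that defines the portfolio cannot be recovered?

Barendse and Cheng (2026), henceforth BC, formulate the inference problem and solve it for smooth portfolio rules and accurate forecasts. They require a mean squared signal error of order $o(T^{-1/2})$ for a signal of order one. Their application suggests that this is demanding. Five neural networks, all aimed at the same target, give debiased annualized long–short Sharpe ratios between $-0.08$ and $2.17$.

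We show that, for a dense linear signal and a Sharpe ratio of order one, forecast accuracy is not needed. Our model has IID dates, IID sub-Gaussian features with an unknown law, unknown factor risk, and $N\ge(p+T)\log^3T$ assets. It covers BC's smoothed sort and, under a density condition, the exact sort. The thresholds are as follows.

| Task | Possible uniformly over the model if and only if |
|---|---|
| Mean squared signal error $o(T^{-1/2})$ | $p=o(T^{1/2})$ |
| Consistent estimation of the signal | $p=o(T)$ |
| Root-$T$ estimation of the oracle Sharpe ratio | $p=O(T)$ |
| Consistent estimation of the oracle Sharpe ratio | $p=o(T^{3/2})$ |

The first two rows reflect the classical normal-means rate $\min(1,p/T)$. The last two follow from Theorems 1 and 3. Theorem 2 gives asymptotically exact intervals throughout the root-$T$ range, under a nondegeneracy condition.

The method replaces accurate portfolio weights by nearly unbiased ones. These weights can be extremely noisy for any single asset. However, the feature vectors of different assets are nearly orthogonal, and so most of the noise cancels in the portfolio's factor exposures. We build two independent replicas of the oracle portfolio and estimate its variance from their out-of-sample covariance.

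Our analysis is connected to work on limits to learning in finance. Pav (2014) and Da, Nagel and Xiu (2024) bound the Sharpe ratio that can be earned. Chen, Kelly and Malamud (2025) give one-sided bounds on the population $R^2$ and on discount-factor volatility when forecasts are inconsistent. Cattaneo et al. (2020) develop inference for sorts on observed characteristics. We obtain two-sided inference for a sort on an unobserved signal that need not be estimable.

In statistics, quadratic functionals are known to be estimable when the coefficient vector is not (Dicker, 2014; Kong and Valiant, 2018). The latter paper also obtains a variance term of order $p^2/T^3$ for a cubic moment. For Gaussian covariates, some nonlinear targets reduce to quadratic ones (Kong, Valiant and Brunskill, 2020; Chen, Liu and Mukherjee, 2024). No such reduction holds for a general feature law. For generic functionals of smoothness $s$, the minimax error contains the term $(p/T)^{s/2}$ (Koltchinskii and Zhilova, 2021), which does not vanish at $p\asymp T$.

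The closest method is that of Lee et al. (2023). They combine polynomial approximation with U-statistics to estimate an optimal policy value when the covariate moments are known. Their sample size is of order $\sqrt p$ but exponential in the inverse accuracy, and they conjecture that this dependence cannot be improved. We use the same two ingredients, but control the variance through the derivatives of the polynomial at the true signal instead of through its coefficients. This is what makes root-$T$ accuracy possible. It also removes the exponential dependence in their problem with two actions (Section S4).

Unbiased estimation of approximations to nonsmooth functionals goes back to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011). We further borrow minimum-distance estimation (Yatracos, 1985), monotone rearrangement (Chernozhukov, Fernández-Val and Galichon, 2010), and group $t$-intervals (Ibragimov and Müller, 2010).

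Section 2 presents the model and the results, and Section 3 concludes. The Supplementary Appendix contains all proofs.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\|\cdot\|_q$ for the $L_q$ norm. The letter $C$ and the symbols $\lesssim$ and $\asymp$ involve positive constants that depend only on the fixed quantities $L,\tau,K,\kappa$ introduced below. Limits are as $T\to\infty$, with $p$ and $N$ depending on $T$.

## 2 Theory

### 2.1 The return model

We observe returns $R_{it}$ and lagged features $Z_{it}\in\mathbb R^p$ for $i\le N$ and $t\le T$. Fix a known constant $L\ge1$.

**Assumption 1 (Return model).** Returns satisfy
$$R_{it}=\gamma_t+Z_{it}'f_t+\varepsilon_{it}.$$
The arrays $(Z_{it})$, $(f_t)$ and $(\varepsilon_{it})$ are mutually independent, and each is IID. The date effects $\gamma_t$ are arbitrary. Moreover:

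1. $\|v'f_t\|_8\le L\|v\|$ for all $v$, and $\beta=\mathbb Ef_t$ satisfies $\|\beta\|\ge1/L$;
2. $\mathbb E\varepsilon_{it}=0$, $\mathbb E\varepsilon_{it}^2=\sigma^2$ and $\|\varepsilon_{it}\|_8\le L\sqrt N$;
3. $N$ is a multiple of 10 and $N\ge(p+T)\log^3T$.

Up to a term common to all assets, the signal is $x_{it}=\beta'Z_{it}$. The date effect absorbs the market return and any additive function of state variables.

**Remark 1 (Units).** Returns are measured so that the signal has dispersion of order one. Two cases are of particular interest.

- If $f_t=\beta$ and $\sigma^2\asymp N$, dividing by $\sqrt N$ gives IID errors of order one and a signal of order $N^{-1/2}$. This is the signal strength at which a diversified sort has a finite Sharpe ratio.
- If $\operatorname{Cov}(f_t)$ has eigenvalues of order one, characteristics are factor loadings, as in Kelly, Pruitt and Su (2019), and each carries its own risk.

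### 2.2 Long–short portfolios and their Sharpe ratios

Fix $\tau\ge0$. Let $s(x)=(1+e^{-x/\tau})^{-1}$ if $\tau>0$, and $s(x)=\mathbf 1\{x>0\}$ if $\tau=0$. For cutoffs $c=(c_+,c_-)$, put
$$J_c(x)=10\{s(x-c_+)+s(x-c_-)-1\}.$$
Let $\pi_+=0.1$ and $\pi_-=0.9$, and let $c_t$ solve $N^{-1}\sum_is(x_{it}-c_{t,\pm})=\pi_\pm$. The oracle return and its Sharpe ratio are
$$Y_t=\frac1N\sum_{i=1}^NJ_{c_t}(x_{it})R_{it},\qquad \mathrm{SR}=\frac{\theta_1}{\sqrt{\theta_2-\theta_1^2}},\qquad\theta_k=\mathbb EY_t^k.$$
For $\tau>0$ this is BC's smoothed portfolio. For $\tau=0$ it is the exact, equally weighted decile spread. The weights sum to zero, so $\gamma_t$ cancels.

Let $\mathcal Q$ be the class of laws on $\mathbb R^p$ such that $\mathbb EZZ'\succeq I/L$ and
$$\mathbb Ee^{v'Z}\le e^{L\|v\|^2}\quad\text{for all }v.\tag{1}$$
If $\tau=0$, members of $\mathcal Q$ must also have a density $q$ whose weak directional derivatives satisfy $\partial_v^jq=\ell_{j,v}\,q$, with $\|\ell_{j,v}(Z)\|_4\le L$ for $j=1,2$ and all unit vectors $v$.

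**Assumption 2 (Features and portfolio risk).** The law $Q$ of $Z_{it}$ belongs to $\mathcal Q$, and $\operatorname{Var}(Y_t)\ge1/L$. If $\tau=0$, the density of $x_{it}$ is at least $1/L$ at its $0.1$- and $0.9$-quantiles.

Subject to these bounds, the coordinates of $Z_{it}$ may be dependent, and the signal may be far from Gaussian. For $\tau>0$, the features may be discrete. The derivative bounds for $\tau=0$ hold, for a suitable $L$, whenever the features contain independent isotropic Gaussian noise of fixed variance.

Let $\mathcal P_T$ be the class of laws satisfying Assumptions 1 and 2.

### 2.3 Motivating example: the signal cannot be learned

**Example 1.** Let $Z_{it}\sim N(0,I)$, $f_t\sim N(\beta,I)$ and $\gamma_t=\varepsilon_{it}=0$. Draw $\beta$ uniformly from $\{\pm p^{-1/2}\}^p$.

**Proposition 1.** *In Example 1, with $N$ as in Assumption 1, $\mathrm{SR}\ge1/C$ for large $T$. Averaged over $\beta$ and the data:*

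1. *if $p\ge\epsilon T$ for a fixed $\epsilon>0$, the mean squared signal error of every forecast is bounded away from zero;*
2. *every portfolio formed at date $T+1$ has conditional Sharpe ratio at most $\sqrt{2T/p}$.*

These facts are of a familiar kind (Pav, 2014). They show that our class contains markets in which every learner violates BC's rate condition, however many assets are pooled. When $p\gg T$, no strategy earns a fixed fraction of the oracle Sharpe ratio on average in these markets.

### 2.4 Nearly unbiased portfolio weights

At each date, split the assets into two fixed halves. On each half, regress returns on an intercept and the features. Call the slope vectors $b_t$ and $\tilde b_t$. Up to a negligible event, both are unbiased for $\beta$.

Fix an even Schwartz function $\kappa$ whose Fourier transform equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. For a bounded function $\varphi$, define
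$$\nu=\frac{\sqrt p}{T},\qquad U=\nu^{-4/9},\qquad\varphi_U(x)=\int\varphi(x-y/U)\,\kappa(y)\,dy.$$
For a block $I$ of $m$ dates, set
$$\hat w_{I,\varphi}(z)=\sum_{k=0}^m\frac{\varphi_U^{(k)}(0)}{k!}\binom mk^{-1}\sum_{A\subset I,\,|A|=k}\ \prod_{t\in A}z'b_t.\tag{2}$$
This is the U-statistic for $\Pi_\varphi(\beta'z)$, where $\Pi_\varphi$ is the degree-$m$ Taylor polynomial of $\varphi_U$ at zero.

At a typical $z$, the $k$th-order part of the variance of (2) carries the factor $(p/T)^k$. The next lemma shows that integrating over $z$ turns this factor into $(\sqrt p/T)^k$.

**Lemma 1 (Cross-sectional cancellation).** *If $Z$ satisfies (1), then for every square-integrable $W=W(Z)$ and every $k\ge0$,*
$$\big\|\mathbb E[WZ^{\otimes k}]\big\|_F^2\le\sqrt2\,\|W\|_2^2\;k!\,(8L\sqrt p)^k.$$

An empirical distribution of polynomially many points does not satisfy (1) with a bounded constant. We therefore project it onto $\mathcal Q$ before integrating. Define
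$$\mathcal A=\{1,\ v'z,\ (v'z)(w'z):\|v\|,\|w\|\le1\},$$
and let $\Phi$ consist of all functions $s(\cdot-c_+)$, $J_c$ and $J_c^2$. Put
$$\operatorname{dist}(Q',Q'')=\sup_{a\in\mathcal A,\ \varphi\in\Phi,\ \|v\|\le L}\Big|\int a(z)\varphi(v'z)\,d(Q'-Q'')\Big|.$$

### 2.5 Sample-splitting and the final estimator

Fix $K\ge2$ and let $m=\lfloor T/(4K+1)\rfloor$. Divide the dates into one design block and $K$ groups of four blocks, each block of length $m$.

On the design block, choose $\hat Q\in\mathcal Q$ whose distance to the empirical feature distribution is within $1/T$ of the infimum. The class $\mathcal Q$ is separable under this distance, so the choice can be made measurably. Let $\hat\sigma^2$ be the usual unbiased residual variance from the first regression in this block.

Within a group with blocks $I_0,\dots,I_3$, write $\hat\Gamma_j(a,\varphi)=\int a\,\hat w_{I_j,\varphi}\,d\hat Q$, applied entrywise to vectors and matrices.

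1. **Cutoffs.** With $\hat F(c)=\hat\Gamma_0(1,s(\cdot-c))$ and $\bar c=1+\sqrt{20L^3+40\tau^2}$, set
$$\hat c_\pm=-\bar c+\int_{-\bar c}^{\bar c}\mathbf 1\{\hat F(c)>\pi_\pm\}\,dc.$$
2. **Replicas.** Set $\hat g_j=\hat\Gamma_j(z,J_{\hat c})$ for $j=1,2$. Also set $\hat D=\hat\Gamma_1(zz',J_{\hat c}^2)$ and $\hat d=\hat\Gamma_1(1,J_{\hat c}^2)$.
3. **Evaluation.** With $\bar b=m^{-1}\sum_{t\in I_3}b_t$ and $\hat M=m^{-1}\sum_{t\in I_3}b_t\tilde b_t'$, set
$$\hat\theta_1=\hat g_1'\bar b,\qquad\hat\theta_2=\hat g_1'\hat M\hat g_2+\frac{\operatorname{tr}(\hat M\hat D)+\hat\sigma^2\hat d}{N}.$$

The last fraction accounts for the risk that remains undiversified with $N$ assets. The group estimate is $S(\hat\theta)$, where
$$S(\theta)=\theta_1\big/\sqrt{\max\{\theta_2-\theta_1^2,\ 1/(2L)\}}.$$
Let $\widehat{\mathrm{SR}}$ and $\hat s$ be the sample mean and standard deviation of the $K$ group estimates.

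### 2.6 Rate of convergence and valid confidence intervals

Define
$$r_T=\min\Big\{1,\ \frac1{\sqrt T}+\frac p{T^{3/2}}\Big\}.$$

**Theorem 1 (Uniform rate).** *If $p\le T^{3/2}$, then $\widehat{\mathrm{SR}}-\mathrm{SR}=O_P(r_T)$ uniformly over $\mathcal P_T$.*

For larger $p$, a constant estimator attains $r_T=1$, because $\mathrm{SR}$ is bounded. Exact coverage requires one further condition, which prevents the sampling variance from degenerating.

**Assumption 3 (Nondegeneracy).** Either $\sigma^2\ge N/L$, or $\operatorname{Var}\{(v'f_t)(1+w'f_t)\}\ge\|v\|^2/L$ for all $v,w$.

The second alternative holds, for a suitable $L$, for Gaussian factors whose covariance eigenvalues are bounded away from zero.

**Theorem 2 (Confidence intervals without consistent forecasts).** *Let $p\le LT$. Uniformly over laws in $\mathcal P_T$ that satisfy Assumption 3,*
$$\sqrt K\,(\widehat{\mathrm{SR}}-\mathrm{SR})/\hat s\rightsquigarrow t_{K-1}.$$
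*The interval $\widehat{\mathrm{SR}}\pm t_{K-1,1-\alpha/2}\,\hat s/\sqrt K$ has coverage $1-\alpha+o(1)$ and length $O_P(T^{-1/2})$, both uniformly.*

### 2.7 Example: features with a Gaussian component

We do not have an efficient algorithm for computing $\hat Q$. In a sufficiently wide market, the projection can be skipped.

**Proposition 2.** *Let $p\le LT$, and restrict attention to laws under which $Z_{it}$ is the sum of an arbitrary vector and an independent $N(0,I/L)$ vector. There are constants $A_0$ and $\xi$, depending only on $L,\tau,K,\kappa$, with the following property. If $N\ge T^\xi$, Theorems 1 and 2 remain true when $U=A_0\sqrt{\log T}$ and $\hat Q$ is replaced by the empirical feature distribution of one design date in step 1 and of a second design date in step 2.*

In this version the replicas are ordinary portfolios with weights (2). Those weights are combinations of elementary symmetric polynomials. Apart from one-dimensional integrals, the estimator therefore takes polynomially many arithmetic operations. We have not optimized $\xi$, and it may be large.

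### 2.8 Minimax optimality

**Theorem 3 (Lower bound).** *Let $L$ exceed a constant depending only on $\tau$. For every $\eta>0$ there is $c>0$ such that, for all large $T$ and all $p,N$ allowed by Assumption 1:*

1. *every estimator $\widetilde{\mathrm{SR}}$ satisfies $\sup_{P\in\mathcal P_T}P(|\widetilde{\mathrm{SR}}-\mathrm{SR}|\ge cr_T)\ge(1-\eta)/2$;*
2. *every interval with coverage at least $1-\alpha$ over $\mathcal P_T$ satisfies $\sup_{P\in\mathcal P_T}P(\text{length}\ge cr_T)\ge1-2\alpha-\eta$.*

*Both statements hold already on a subclass with known Gaussian features, Gaussian factors and no idiosyncratic noise, on which Assumption 3 holds.*

Thus $r_T$ is the minimax rate, and further assets cannot improve it. The unknown feature law and the discontinuity of the sort cost nothing in rate. The term $p/T^{3/2}$ comes from the unknown factor variance in the direction of $\beta$.

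## 3 Conclusion

In a dense linear model with IID sub-Gaussian features and a wide cross-section, the oracle Sharpe ratio of a long–short sort can be measured when the sorting signal cannot. Root-$T$ inference extends to $p$ proportional to $T$, and consistent estimation extends to $p=o(T^{3/2})$. Both limits are sharp.

Our model does not nest that of BC, who allow nonlinear signals, dependent features, serial dependence and market timing. We also exclude vanishing signals. The results are asymptotic, and we report no simulations. Whether the optimal rate can be attained in polynomial time over all of $\mathcal P_T$ remains open.

## References

Barendse, S. and M. Cheng (2026). Sharpe ratio inference after machine learning. arXiv:2611.29747.

Cai, T. T. and M. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

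Cattaneo, M., R. Crump, M. Farrell and E. Schaumburg (2020). Characteristic-sorted portfolios: Estimation and inference. *Review of Economics and Statistics* 102.

Chen, X., L. Liu and R. Mukherjee (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Chen, Z., B. Kelly and S. Malamud (2025). Limits to (machine) learning. arXiv:2512.12735.

Chernozhukov, V., I. Fernández-Val and A. Galichon (2010). Quantile and probability curves without crossing. *Econometrica* 78.

Da, R., S. Nagel and D. Xiu (2024). The statistical limit of arbitrage. NBER working paper.

Dicker, L. (2014). Variance estimation in high-dimensional linear models. *Biometrika* 101.

Gu, S., B. Kelly and D. Xiu (2020). Empirical asset pricing via machine learning. *Review of Financial Studies* 33.

Hall, P. and C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.

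Ibragimov, R. and U. Müller (2010). t-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics* 28.

Kelly, B., S. Pruitt and Y. Su (2019). Characteristics are covariances: A unified model of risk and return. *Journal of Financial Economics* 134.

Koltchinskii, V. and M. Zhilova (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 57.

Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Kong, W., G. Valiant and E. Brunskill (2020). Sublinear optimal policy value estimation in contextual bandits. *AISTATS*.

Lee, J. N., W. Kong, A. Pacchiano, V. Muthukumar and E. Brunskill (2023). Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

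Pav, S. (2014). Bounds on portfolio quality. arXiv:1409.5936.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13.

---

# Supplementary Appendix

## S1 Technical details

We argue along an arbitrary sequence of admissible laws, which gives uniformity, and take $T$ large. Write $x=\beta'Z$ and $F(c)=\mathbb Es(x-c)$. Let $c_0$ solve $F(c_{0,\pm})=\pi_\pm$, and put $J=J_{c_0}$. Define
$$\Gamma_{Q'}(a,\varphi)=\int a(z)\varphi(\beta'z)\,dQ',\qquad M=\mathbb Ef_tf_t',$$
$$g=\Gamma_Q(z,J),\qquad D=\Gamma_Q(zz',J^2),\qquad d=\Gamma_Q(1,J^2).$$
The quantities $\|\beta\|,\|M\|,\|g\|,\|D\|$ and $d$ are bounded. We write $\varphi_c$ for any one of the three families in $\Phi$. Put $e_t=b_t-\beta$ and $\rho=T^{-1/2}+\nu$, so that $\rho^2\asymp(1+p/T)/T$.

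We use four standard results.

- **Covariance concentration.** For $n$ IID sub-Gaussian vectors in $\mathbb R^p$, the sample second-moment matrix has operator-norm error at most $C\{\sqrt{(p+u)/n}+(p+u)/n\}$ with probability at least $1-2e^{-u}$ (Vershynin, 2018, Section 4.7).
- **VC inequality.** Over a class of sets of VC dimension $V$, the expected maximal deviation of empirical from true probabilities is at most $C\sqrt{V/n}$ (Vershynin, 2018, Theorem 8.3.23).
- **Bernstein's inequality.** A bounded function $h$ with spectrum in $[-U,U]$ satisfies $\|h'\|_\infty\le U\|h\|_\infty$.
- **Martingale CLT.** Row sums of a martingale difference array converge to $N(0,1)$ if the sum of conditional variances tends to one in probability and the sum of fourth moments tends to zero (Hall and Heyde, 1980, Corollary 3.1).

The lemmas in Section S3 use only these results and Lemma 1.

## S2 Proofs

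### S2.1 Proposition 1

Lemmas S1 and S2 give $\theta_1\ge1/C$ and $\theta_2\le C$, so $\mathrm{SR}\ge1/C$.

We may reveal $f_1,\dots,f_T$ to the investor. Their mean $\bar f$ is sufficient. Given $\bar f$, the coordinates of $\beta$ are independent with means $p^{-1/2}\tanh(T\bar f_j/\sqrt p)$. For $\mu=\|\mathbb E[\beta\mid\bar f]\|^2$ and $\zeta\sim N(0,1)$,
$$\mathbb E\mu=\mathbb E\tanh^2\!\big(T/p+\zeta\sqrt{T/p}\big)\le2\min(1,T/p).\tag{S.1}$$
The best forecast has mean squared signal error $1-\mathbb E\mu$, which is bounded away from zero when $T/p\le1/\epsilon$.

A portfolio with factor exposure $G$ has conditional Sharpe ratio $G'\beta/\|G\|$, read as zero if $G=0$. Its posterior mean is at most $\sqrt\mu$. Now apply (S.1) and Jensen's inequality. ∎

### S2.2 Lemma 1

Let $(\tilde Z,\tilde W)$ be an independent copy of $(Z,W)$, and let $\zeta\sim N(0,I_p)$ be independent of both. For $\lambda=\pm1/(4L\sqrt p)$, two applications of (1) give
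$$\mathbb Ee^{\lambda Z'\tilde Z}\le\mathbb Ee^{L\lambda^2\|Z\|^2}=\mathbb Ee^{\sqrt{2L}\lambda Z'\zeta}\le\mathbb Ee^{2L^2\lambda^2\|\zeta\|^2}=\Big(1-\frac1{4p}\Big)^{-p/2}\le2.$$
Expanding the hyperbolic cosine yields
$$\mathbb E(Z'\tilde Z)^{2k}\le2(2k)!\,(4L\sqrt p)^{2k}\le2(k!)^2(8L\sqrt p)^{2k}.$$
Finally,
$$\|\mathbb E[WZ^{\otimes k}]\|_F^2=\mathbb E[W\tilde W(Z'\tilde Z)^k]\le\|W\|_2^2\,\{\mathbb E(Z'\tilde Z)^{2k}\}^{1/2}.\qquad∎$$

### S2.3 Theorem 1

It suffices to treat one group.

*Step 1 (Conditioning).* Use the modified slopes of Lemma S3(a), and condition on the design block. By Lemma S3(b,c), we may assume that $\operatorname{dist}(\hat Q,Q)+|\hat\sigma^2-\sigma^2|/N$ is bounded by a deterministic $o(T^{-1/2})$ sequence. Lemma S4(i), applied with $Q'=\hat Q$, gives
$$\sup_{a\in\mathcal A,\,\varphi\in\Phi}\big|\mathbb E\hat\Gamma_j(a,\varphi)-\Gamma_Q(a,\varphi)\big|=o(\rho).\tag{S.2}$$

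*Step 2 (Cutoffs).* By (S.2) and Lemma S4(ii), $\|\hat F(c)-F(c)\|_2\lesssim\rho$ for every $c$. Lemma S1(c) and Chebyshev's inequality give, for $|c|\le\bar c$,
$$P\big(\mathbf 1\{\hat F(c)>\pi_\pm\}\ne\mathbf 1\{c<c_{0,\pm}\}\big)\lesssim\min\{1,\ \rho^2/(c-c_{0,\pm})^2\}.\tag{S.3}$$
Integrating over $c$ yields $\mathbb E\|\hat c-c_0\|\lesssim\rho$. Since $\hat c$ is independent of blocks 1 and 2, (S.2) and Lemmas S1(b) and S4(ii) imply
$$\sup_{a\in\mathcal A}\mathbb E\big|\hat\Gamma_j(a,\varphi_{\hat c})-\Gamma_Q(a,\varphi_{c_0})\big|\lesssim\rho,\qquad j=1,2.\tag{S.4}$$

*Step 3 (Replicas).* Write $\hat g_j=\bar g+\eta_j$, where $\bar g$ is the conditional mean given block 0. Then $\bar g$ is bounded and $\|\bar g-g\|=O_P(\rho)$. Given block 0, the vectors $\eta_1,\eta_2$ are independent and centered. By Lemma S4(ii), their common covariance matrix $\Sigma_\eta$ satisfies $\|\Sigma_\eta\|\lesssim\rho^2$ and $\operatorname{tr}\Sigma_\eta\lesssim p/T$. Hence
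$$\mathbb E(\bar g'M\eta_j)^2\lesssim\rho^2,\qquad\mathbb E(\eta_1'M\eta_2)^2\lesssim\rho^2p/T\lesssim r_T^2.$$
It follows that $\hat g_1'\beta-g'\beta=O_P(\rho)$ and $\hat g_1'M\hat g_2-g'Mg=O_P(r_T)$.

*Step 4 (Evaluation).* For nonrandom $v$ and $w$, Lemma S3(a) gives
$$\|v'(\bar b-\beta)\|_2\lesssim\frac{\|v\|}{\sqrt T},\qquad\|v'(\hat M-M)w\|_2\lesssim\frac{\|v\|\,\|w\|}{\sqrt T}.\tag{S.5}$$
Block 3 is independent of the replicas, and $\|\hat g_j\|^2=O_P(1+p/T)$. Thus $\hat g_1'(\bar b-\beta)=O_P(\rho)$ and $\hat g_1'(\hat M-M)\hat g_2=O_P(r_T)$.

*Step 5 (Undiversified risk).* Conditioning on block 3 and using (S.4),
$$\mathbb E|\operatorname{tr}\{\hat M(\hat D-D)\}|\lesssim\rho\,\mathbb E\|b_t\|\|\tilde b_t\|\lesssim\rho p.$$
Also $\|\operatorname{tr}\{(\hat M-M)D\}\|_2\lesssim p/\sqrt T$. Since $p/N\to0$,
$$\frac{\operatorname{tr}(\hat M\hat D)+\hat\sigma^2\hat d}N=\frac{\operatorname{tr}(MD)+\sigma^2d}N+\frac{\sigma^2}N(\hat d-d)+o_P(\rho).\tag{S.6}$$
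Here $\sigma^2/N\le L^2$ and $\hat d-d=O_P(\rho)$. Lemma S2 and $N^{-1/2}=o(T^{-1/2})$ now give $\hat\theta-\theta=O_P(r_T)$. The map $S$ is Lipschitz on bounded sets and $S(\theta)=\mathrm{SR}$, which proves the theorem. ∎

### S2.4 Theorem 2

Keep the conditioning and notation of the previous proof. Now $\rho\asymp T^{-1/2}$ and $U=o(\sqrt T)$. Call a random variable *simple* if it equals
$$\frac1m\sum_ta_t'e_t+\frac1{m^2}\sum_{t'<t}e_t'B_{tt'}e_{t'}+o_P(T^{-1/2}),\tag{S.7}$$
where the sums run over blocks 0–2 and the coefficients are nonrandom with $\|a_t\|,\|B_{tt'}\|\le C$. Linear combinations of a bounded number of simple variables, with bounded coefficients, are simple.

*Step 1 (The cutoff errors are simple).* Fix a sign and drop it from the notation. Put $\lambda=-F'(c_0)$ and $c^*=c_0+\{\hat F(c_0)-F(c_0)\}/\lambda$. By (S.2) and Lemma S4(iii), $c^*-c_0$ is simple. Define $R(c)$ by
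$$\hat F(c)-\pi=-\lambda(c-c^*)+R(c).$$
Fix $A>0$ and consider the window $|c-c_0|\le A/\sqrt T$. On this window, (S.2), Lemma S1(b) and the increment bound in Lemma S4(ii) give, uniformly,
$$\|R(c)\|_2\lesssim A^2/T+\rho UA/\sqrt T+o(\rho)=o(T^{-1/2}).$$

With probability tending to one, $|c^*|\le\bar c$. In that case, $|\hat c-c^*|$ is at most the Lebesgue measure of the set of $c\in[-\bar c,\bar c]$ where $\mathbf 1\{\hat F(c)>\pi\}\ne\mathbf 1\{c<c^*\}$.

Outside the window, this set has expected measure at most $C/(A\sqrt T)$. This follows from (S.3) and the same Chebyshev bound for $c^*$.

Inside the window, disagreement implies $\lambda|c-c^*|\le|R(c)|$. The measure there is at most $2/(A\sqrt T)$ plus the measure of the points of the window with $|R(c)|>\lambda/(A\sqrt T)$. The latter has expectation $o(T^{-1/2})$.

Letting $T\to\infty$ and then $A\to\infty$ gives $\hat c-c^*=o_P(T^{-1/2})$.

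*Step 2 (Expansion of the estimator).* Let $\Xi_j=\hat\Gamma_j-\mathbb E\hat\Gamma_j$, with the expectation taken at fixed arguments. By (S.2), $\hat\Gamma_j(a,\varphi_{\hat c})-\Gamma_Q(a,\varphi_{c_0})$ equals
$$\Xi_j(a,\varphi_{c_0})+\Xi_j(a,\varphi_{\hat c}-\varphi_{c_0})+\Gamma_Q(a,\varphi_{\hat c}-\varphi_{c_0})+o(\rho).$$
The first term is simple by Lemma S4(iii). The second is $O_P(U\rho^2)=o_P(\rho)$ by Lemma S4(ii). The third is simple by Step 1 and Lemma S1(b). Therefore $\beta'(\hat g_1-g)$, $g'M(\hat g_j-g)$ and $\hat d-d$ are simple.

Let $\bar e_j$ be the mean of $e_t$ over block $j$. Lemma S4(ii,iii) gives $\eta_j=H\bar e_j+\eta_j^\circ$, where $\|H\|\le C$ and
$$\mathbb E[\|\eta_j^\circ\|^2\mid\text{block }0]\lesssim U^2\|\hat c-c_0\|^2+\nu=o_P(1).$$
The conditional covariance matrices of $\eta_j$ and $H\bar e_j$ have norm $O(1/T)$. By conditional independence, $\eta_1^{\circ\prime}M\eta_2$ and $(H\bar e_1)'M\eta_2^\circ$ are $o_P(T^{-1/2})$. The terms of $(\hat g_1-g)'M(\hat g_2-g)$ that contain $\bar g-g$ are $O_P(\rho^2)$. Hence
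$$(\hat g_1-g)'M(\hat g_2-g)=\bar e_1'H'MH\bar e_2+o_P(T^{-1/2}),$$
which is simple.

Put $u_j=g+H\bar e_j$, so that $\|\hat g_j-u_j\|=o_P(1)$. By (S.5), we may replace $\hat g_j$ by $u_j$ in the evaluation errors. The gradient $(S_1,S_2)=\nabla S(\theta)$ is bounded, and $S_1\ge\theta_2^{-1/2}\ge1/C$. Equation (S.6), Lemma S2 and Taylor's theorem give
$$S(\hat\theta)-\mathrm{SR}=\text{(simple)}+\frac1m\sum_{t\in I_3}\psi_t,$$
$$\psi_t=S_1u_1'(b_t-\beta)+S_2u_1'(b_t\tilde b_t'-M)u_2.$$

*Step 3 (Conditional variances).* Up to $o_P(1)$, $\sqrt m\{S(\hat\theta)-\mathrm{SR}\}$ is a sum of martingale differences $X_t$. On block 3, $X_t=\psi_t/\sqrt m$. On blocks 0–2, (S.7) gives $X_t=v_t'e_t/\sqrt m$ with $v_t=a_t+m^{-1}\sum_{t'<t}B_{tt'}e_{t'}$.

Consider any vector $u=a+m^{-1}\sum_tB_te_t$ with at most $3m$ terms and bounded nonrandom coefficients. We claim that
$$\operatorname{Var}(u'Bu+w'u)\lesssim(\|B\|+\|w\|)^2/m.\tag{S.8}$$
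Normalize $\|B\|+\|w\|=1$. The part linear in the $e_t$ has variance $O(1/m)$. The off-diagonal quadratic part has variance $O(p/m^2)$. The diagonal part has variance $O(m^{-3}\mathbb E\|e_t\|^4)=O(p^2/m^3)$. Since $p\lesssim m$, the claim follows. As $\mathbb E\|u\|^2\lesssim1$, it also gives $\mathbb E\|u\|^4\lesssim1$.

Consequently $\sum_t\mathbb EX_t^4\lesssim1/m$, where on block 3 we use the eighth-moment bounds and the independence of $u_1$ and $u_2$. The sum of conditional variances is
$$\frac1m\sum_tv_t'\operatorname{Cov}(e_t)v_t+V(u_1,u_2),\qquad V(u_1,u_2)=\operatorname{Var}(\psi_t\mid u_1,u_2).$$
The first term has variance $O(1/m)$ by (S.8). As a function of $u_1$, $V$ is a quadratic form with norm at most $C(1+\|u_2\|^2)$. As a function of $u_2$, it is a quadratic polynomial with coefficient norms at most $C\|u_1\|^2$. The Efron–Stein inequality and (S.8) give $\operatorname{Var}V\lesssim1/m$. So the sum of conditional variances equals its mean $\omega_T^2\le C$, plus $o_P(1)$.

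*Step 4 (Nondegeneracy and conclusion).* We have $V=S_1^2\operatorname{Var}\{(v'b_t)(1+w'\tilde b_t)\}$, evaluated at $v=u_1$ and $w=S_2u_2/S_1$.

Under the second alternative of Assumption 3, taking the conditional mean given $f_t$ shows that $V\gtrsim\|u_1\|^2$. Under the first, $\operatorname{Cov}(b_t-f_t)\succeq I/C$ by Lemma S3(a), and likewise for $\tilde b_t$. The expected conditional variance given $(f_t,\tilde b_t)$ then yields
$$V\gtrsim\|v\|^2\{(1+w'\beta)^2+\|w\|^2\}\gtrsim\|u_1\|^2.$$
In both cases $\omega_T^2\gtrsim\|g\|^2\ge1/C$, by Lemma S1(d).

The martingale CLT gives $\sqrt m\{S(\hat\theta)-\mathrm{SR}\}/\omega_T\rightsquigarrow N(0,1)$. Given the design block, the $K$ group estimates are IID. Both claims follow from the continuous mapping theorem. ∎

### S2.5 Proposition 2

*Step 1 (Integration under the true law).* First take $\hat Q=Q$. Lemma S4(ii,iii) and the two proofs above need only $U\ge1$, $\nu U^2\to0$ and (S.2). It remains to check (S.2).

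Each $\varphi\in\Phi$ is a constant plus a mixture of step functions with bounded total variation, so it suffices to treat one step. The Gaussian component gives $|\mathbb E[a(Z)e^{iux}]|\lesssim(1+u^2)e^{-u^2/C}$ for $a\in\mathcal A$. By Fourier inversion, the smoothing bias is at most
$$C\int_{|u|\ge U/2}|u|^{-1}(1+u^2)e^{-u^2/C}\,du,$$
which is $O(1/T)$ for large $A_0$. The Taylor error is $O(2^{-m})$ by (S.10).

*Step 2 (Cross-sectional averages).* Expansion (S.12) gives
$$\mathbb E\hat w_{I,\varphi}(z)^2\le\sum_{k=0}^m\Pi_\varphi^{(k)}(\beta'z)^2\,\frac{(C\|z\|^2/m)^k}{k!}.$$
The computation in Section S2.2 also gives $\mathbb Ee^{\|Z\|^2/(8L)}\le2^{p/2}$. Hence $\|Z\|^2$ has $L_q$ norm at most $C(p+q)$. By Hölder's inequality, (S.10) and $p+k\lesssim m$,
$$\mathbb E[(1+\|Z\|^4)\,\hat w_{I,\varphi}(Z)^2]\lesssim p^2e^{CU^2}\le T^{C'}$$
for a constant $C'$ and all $\varphi\in\Phi$.

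The features used in each step are independent of that step's integrands. For large $\xi$, replacing $Q$ by their empirical distribution therefore changes $\hat F(c),\hat g_j,\hat D,\hat d$ by $O(T^{-2})$ in root mean squared Frobenius norm. The proofs above use $\hat F$ only through pointwise $L_2$ bounds and expansions, which are unaffected. The other changes enter $\hat\theta$ with multipliers that are $O_P(T)$, so they are negligible. The leading martingales of the $K$ groups remain IID. ∎

### S2.6 Theorem 3

*Step 1 (Two values of the Sharpe ratio).* Modify Example 1 by taking $f_t\sim N(\beta,I+h\beta\beta')$ with $0\le h\le1/2$. Then $Y_t=G'f_t$, where $G=N^{-1}\sum_iJ_{c_t}(x_{it})Z_{it}$. By rotation invariance, the law of $(G'\beta,\|G\|)$ is the same for every unit vector $\beta$. Moreover,
$$\theta_1=\mathbb EG'\beta,\qquad\theta_2=\mathbb E\|G\|^2+(1+h)\mathbb E(G'\beta)^2.$$
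Lemmas S1 and S2 give $\theta_1\ge1/C$ and $\theta_2\le C$, with $C$ depending only on $\tau$. Also $\operatorname{Var}(Y_t)\ge\theta_1^2$. So for large $L$ these laws satisfy Assumptions 1–3. The Sharpe ratio depends on $(\beta,h)$ only through $h$, and
$$\mathrm{SR}(0)-\mathrm{SR}(h)\ge h/C.$$

*Step 2 (The two mixtures are close).* The features have a known law and are independent of the factors. It therefore suffices to compare the laws of $(f_1,\dots,f_T)$, mixed over $\beta$. If $p>T^{3/2}$, place the prior on the first $\lfloor T^{3/2}\rfloor$ coordinates. The other coordinates are then uninformative, so we may assume $p\le T^{3/2}$. For small $\delta>0$, set
$$h=\delta\,T^{-1/2}\max(1,p/T).$$

After an orthogonal change of variables across dates, the data consist of $\bar f$ and $T-1$ independent $N(0,I+h\beta\beta')$ vectors. Replacing the conditional law of $\bar f$ by $N(\beta,I/T)$ costs at most $h$ in total variation, by Pinsker's inequality. The pair $(\beta,\bar f)$ then has the same law in both mixtures.

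Let $\beta$ and $\tilde\beta$ be independent draws from the posterior given $\bar f$. A Gaussian integral shows that the conditional $\chi^2$ divergence for the remaining vectors satisfies
$$1+\chi^2=\mathbb E\big[\{1-h^2(\beta'\tilde\beta)^2\}^{-(T-1)/2}\mid\bar f\big]\le\mathbb E\big[e^{Th^2(\beta'\tilde\beta)^2}\mid\bar f\big].$$
With $\mu$ as in (S.1), $\beta'\tilde\beta-\mu$ is conditionally a sum of $p$ independent centered variables, each with range $2/p$. It is thus sub-Gaussian with variance proxy $1/p$, and
$$1+\chi^2\le e^{2Th^2\mu^2}(1-4Th^2/p)^{-1/2}.$$
Our choice of $h$ gives $Th^2/p\le\delta^2$, and (S.1) gives $\sqrt Th\,\mathbb E\mu\le2\delta$. Outside an event of probability at most $2\sqrt\delta$, we therefore have $1+\chi^2\le e^{2\delta}(1-4\delta^2)^{-1/2}$. The total variation distance between the mixtures is at most $C\sqrt\delta$.

*Step 3 (Testing).* Choose $\delta$ so that this distance is at most $\eta$. The two Sharpe ratios differ by at least $2cr_T$ for some $c>0$. An estimator with error below $cr_T$ identifies the mixture, which proves the first claim. Under the mixture with $h=0$, a valid interval contains both values with probability at least $1-2\alpha-\eta$, which proves the second. ∎

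## S3 Intermediate lemmas

For $\tau=0$ and any law in $\mathcal Q$, let $\partial$ denote differentiation along $\beta/\|\beta\|^2$. Write $\partial^jq=\ell_jq$, so that $\|\ell_j\|_4\le C$. For a polynomial $\Lambda(z)$, integration by parts gives
$$\begin{aligned}\mathbb E[\psi'(x)\Lambda]&=-\mathbb E[\psi(x)(\partial\Lambda+\ell_1\Lambda)],\\ \mathbb E[\psi''(x)\Lambda]&=\mathbb E[\psi(x)(\partial^2\Lambda+2\ell_1\partial\Lambda+\ell_2\Lambda)].\end{aligned}\tag{S.9}$$
By truncation and mollification, this holds whenever $\psi$ and its first two weak derivatives grow at most polynomially.

Lemmas S1 and S2 do not use the lower bound on $\operatorname{Var}(Y_t)$.

**Lemma S1 (Population regularity).** *Uniformly in $a\in\mathcal A$:*

*(a) If $\tau=0$, then under any law in $\mathcal Q$ the signed measure $\mathbb E[a(Z)\mathbf 1\{x\in\cdot\}]$ has a bounded Lipschitz density.*

*(b) The map $c\mapsto\Gamma_Q(a,\varphi_c)$ is bounded and Lipschitz. It has a Lipschitz gradient on a ball of radius $1/C$ around $c_0$.*

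*(c) We have $|c_{0,\pm}|\le\bar c-1$, $-F'(c_{0,\pm})\ge1/C$, and $|F(c)-\pi_\pm|\ge\min(1,|c-c_{0,\pm}|)/C$.*

*(d) We have $\beta'g\ge1/C$.*

**Proof.** (a) By (S.9), the first two distributional derivatives of this measure are measures of total variation at most $C$. Hence it has a density, and both the density and its derivative are integrable with variation at most $C$. They are therefore bounded.

(b) For $\tau>0$, differentiate under the integral. For $\tau=0$, use (a) and the identity
$$J_c^2(x)=100\big(\mathbf 1\{x>\max(c_+,c_-)\}+\mathbf 1\{x\le\min(c_+,c_-)\}\big).$$
The bounded density of $x$ ensures that $c_{0,+}-c_{0,-}\ge1/C$.

(c) $F$ is the survival function of $x$ plus $\tau$ times an independent standard logistic variable. This sum has mean zero and variance at most $2L^3+4\tau^2$, so Chebyshev's inequality bounds $c_{0,\pm}$. The slope bound is assumed for $\tau=0$. For $\tau>0$, it holds because $s'$ is bounded below on compact sets. The last claim follows since $F$ is monotone and $F'$ is Lipschitz.

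(d) The function $J$ is nondecreasing and $\mathbb EJ(x)=0$. For an independent copy $\tilde x$,
$$\beta'g=\tfrac12\mathbb E[(x-\tilde x)\{J(x)-J(\tilde x)\}].$$
For $\tau=0$, restrict the expectation to $\{x>c_{0,+},\ \tilde x\le c_{0,-}\}$. For $\tau>0$, note that $x$ is sub-Gaussian with variance at least $L^{-3}$. Hence $\mathbb E[(x-\tilde x)^2\mathbf 1\{|x|,|\tilde x|\le C\}]\ge L^{-3}$ for large $C$, and $J'$ is bounded below on $[-C,C]$. ∎

**Lemma S2 (Oracle moments with $N$ assets).**
$$\theta_1=\beta'g+O(N^{-1/2}),\qquad\theta_2=g'Mg+\frac{\operatorname{tr}(MD)+\sigma^2d}N+O(N^{-1/2}).$$

**Proof.** With $G=N^{-1}\sum_iJ_{c_t}(x_{it})Z_{it}$, independence gives
$$\theta_1=\beta'\mathbb EG,\qquad\theta_2=\mathbb EG'MG+\frac{\sigma^2}{N^2}\sum_i\mathbb EJ_{c_t}(x_{it})^2.$$
Put $\Delta=\min(1,\|c_t-c_0\|)$. Monotonicity, Lemma S1(c) and Hoeffding's inequality give $\|\Delta\|_4\lesssim N^{-1/2}$.

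Suppose $\tau>0$, and define $G^\circ$ like $G$ but with cutoffs $c_0$. Then $\mathbb EG^\circ=g$, $\mathbb E\|G^\circ\|^2\lesssim1$, and
$$\mathbb EG^{\circ\prime}MG^\circ=(1-1/N)\,g'Mg+\operatorname{tr}(MD)/N.$$
Since $\|J_{c_t}-J\|_\infty\lesssim\Delta$, we have $\|G-G^\circ\|\lesssim\Delta\|N^{-1}\sum_iZ_{it}Z_{it}'\|^{1/2}$. This has $L_2$ norm $O(N^{-1/2})$, and both claims follow.

Suppose $\tau=0$, and put $n=N/10$. The average of $J_{c_t}(x_{it})^2$ is exactly $20=d$. Condition on the $(n+1)$th largest and $(n+1)$th smallest signals, and define $\Delta$ using these two values. The bound on $\|\Delta\|_4$ is unchanged.

The two legs are then independent IID samples of size $n$ from $Q$ restricted to the corresponding tails. The tail probabilities $\varpi_\pm$ have the $\mathrm{Beta}(n+1,N-n)$ law, so $\mathbb E\varpi_\pm^{-4}\le C$. By Lemma S1(a), the mean of any $a\in\mathcal A$ in each tail differs from its value at $c_0$ by at most $C\Delta/\varpi_\pm$.

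If $g_\pm$ are the tail means of $Z$, the conditional mean of $G$ is $g_+-g_-$. The conditional mean of $G'MG$ is
$$(g_+-g_-)'M(g_+-g_-)+\frac1n\sum_\pm\big\{\mathbb E[Z'MZ\mid\text{tail}_\pm]-g_\pm'Mg_\pm\big\}.$$
At $c_0$, this equals $g'Mg+\operatorname{tr}(MD)/N+O(1/N)$. The function $z'Mz$ is a sum of $p\le N$ bounded multiples of elements of $\mathcal A$. Taking expectations therefore gives errors of order $N^{-1/2}$. ∎

**Lemma S3 (Preliminary estimators).** *Let $p\le T^{3/2}$.*

*(a) After modification on an event of probability $o(1)$, the pairs $(b_t,\tilde b_t)$ are IID, with $\mathbb Eb_t=\mathbb E\tilde b_t=\beta$, $\mathbb Eb_t\tilde b_t'=M$, and $\|v'b_t\|_8=\|v'\tilde b_t\|_8\lesssim\|v\|$. The vectors $f_t$, $b_t-f_t$ and $\tilde b_t-f_t$ are independent, and $\operatorname{Cov}(b_t-f_t)\succeq\sigma^2I/(CN)$.*

*(b) $(\hat\sigma^2-\sigma^2)/N=O_P(N^{-1/2})$.*

*(c) $\operatorname{dist}(\hat Q,Q)=o_P(T^{-1/2})$.*

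**Proof.** (a) Since $p/N\to0$, the centered Gram matrix of each half has all eigenvalues in $[N/C,CN]$, except with probability $O(e^{-N/C})$. On the exceptional event, redefine that slope as $f_t$. A union bound covers all $2T$ regressions.

Otherwise, $v'(b_t-f_t)=\sum_ia_i\varepsilon_{it}$, with weights that depend on the features and satisfy $\sum_ia_i^2\asymp\|v\|^2/N$. The Marcinkiewicz–Zygmund inequality gives the moment bound. The other claims follow because the errors are centered and the two halves are independent.

(b) Given the features, $\hat\sigma^2$ is a projection quadratic form in the errors, divided by its rank, which is of order $N$. It is unbiased, and its variance is $O(\mathbb E\varepsilon_{it}^4/N)=O(N)$.

(c) Let $Q_n$ be the empirical law of the $n=Nm$ design vectors. Then $\operatorname{dist}(\hat Q,Q)\le2\operatorname{dist}(Q_n,Q)+1/T$. Functions in $\Phi$ have bounded variation. By polarization, it therefore suffices to bound $\int_Ha\,d(Q_n-Q)$ over half-spaces $H$ and $a\in\{1,v'z,(v'z)^2\}$ with $\|v\|\le1$.

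Clip $a$ at $\pm y$, where $y=C\log n$. The intersections of $H$ with level sets of $a$ form a class of VC dimension $O(p)$. Integrating over levels shows that the clipped part has expected maximal deviation $O(y\sqrt{p/n})$.

The remainder is bounded in absolute value by
$$\{(v'z)^2-y\}_+=(v'z)^2-\min\{(v'z)^2,y\}.$$
Its $Q$-mean is at most $1/n$. Both terms on the right have expected maximal deviation $O(y\sqrt{p/n})$, the first by covariance concentration. Hence $\mathbb E\operatorname{dist}(Q_n,Q)\lesssim\sqrt{p/n}\,\log n$. This bound decreases in $n$, and $n\gtrsim pT\log^3T$, so it is $O((T\log T)^{-1/2})$. ∎

**Lemma S4 (Bias and variance of the integrated weights).** *Let $p\le T^{3/2}$, fix $Q'\in\mathcal Q$, and use the modified slopes on a block $I$. Put $\hat\Gamma(a,\varphi)=\int a\,\hat w_{I,\varphi}\,dQ'$ and $\Xi=\hat\Gamma-\mathbb E\hat\Gamma$. Set $|\varphi|=1$ for $\varphi\in\Phi$, and $|\varphi|=U\|c-\tilde c\|$ for an increment $\varphi=\varphi_c-\varphi_{\tilde c}$. The following hold uniformly in $a\in\mathcal A$.*

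*(i) For $\varphi\in\Phi$, $|\mathbb E\hat\Gamma(a,\varphi)-\Gamma_{Q'}(a,\varphi)|\lesssim\nu^{10/9}$.*

*(ii) For both kinds of $\varphi$, $\|\Xi(a,\varphi)\|_2\lesssim\rho|\varphi|$ and $\mathbb E\|\Xi(z,\varphi)\|^2\lesssim|\varphi|^2p/T$.*

*(iii) For $\varphi\in\Phi$, there are nonrandom $A_1,A_2,H$ with $\|A_1\|,\|A_2\|,\|H\|\le C$ such that, with $\bar e$ the block mean of $e_t$,*
$$\Big\|\Xi(a,\varphi)-A_1'\bar e-\frac{\sum_{t'<t}e_t'A_2e_{t'}}{m(m-1)}\Big\|_2\lesssim\nu\sqrt{\nu U^2},\qquad\mathbb E\|\Xi(z,\varphi)-H\bar e\|^2\lesssim\frac{\nu p}T.$$

**Proof.** In this proof $Z\sim Q'$, and $\Pi=\Pi_\varphi$. We have $U\ge1$ and $\nu U^2=\nu^{1/9}\to0$. In particular, $U^2=o(m)$.

*Step 1 (Derivatives of the polynomial).* Put $j_0=2$ if $\tau>0$, and $j_0=0$ if $\tau=0$. Then $\|\varphi_U^{(j)}\|_\infty\lesssim|\varphi|$ for $j\le j_0$. For increments with $\tau=0$, this uses $\|\varphi_U\|_\infty\lesssim U\int|\varphi(y)|\,dy$. Bernstein's inequality extends the bound to
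$$\|\varphi_U^{(j)}\|_\infty\lesssim|\varphi|\,U^{(j-j_0)_+}\quad\text{for all }j.$$

For $j\le m$, let $l=m+1-j$. Taylor's theorem and the sub-Gaussian bound $\|x^l\|_8\le(C\sqrt l)^l$ give
$$\|\Pi^{(j)}(x)-\varphi_U^{(j)}(x)\|_8\lesssim|\varphi|\,U^{(j-j_0)_+}(C_1U^2/l)^{l/2}$$
for a constant $C_1$. For large $T$, $C_1U^2\le m/8$. If $j\le m/2$, the last factor is at most $2^{-l}$. If $j>m/2$, it is at most $e^{C_1U^2/2}\le2^j$. Therefore
$$\|\Pi^{(j)}(x)\|_8\lesssim2^j|\varphi|\,U^{(j-j_0)_+},\qquad\|\Pi(x)-\varphi_U(x)\|_8\lesssim2^{-m}|\varphi|.\tag{S.10}$$

*Step 2 (Derivative tensors).* For $1\le k\le m$ and $n\in\{k,k+1\}$, define $A_{k,n}=\mathbb E[a(Z)\Pi^{(k)}(x)Z^{\otimes n}]$. We claim that
$$\|A_{k,n}\|_F^2\le C^k|\varphi|^2\,n!\,p^{n/2}\,U^{2(k-2)_+}.\tag{S.11}$$
For $\tau>0$, apply Lemma 1 with $W=a(Z)\Pi^{(k)}(x)$ and use (S.10).

For $\tau=0$, use (S.9) with $\Lambda=a(z)z^{\otimes n}$ to remove $\min(k,2)$ derivatives from $\Pi^{(k)}$. This expresses $A_{k,n}$ as a sum of at most $Cn^2$ terms. Up to a permutation of indices, each term has the form
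$$\mathbb E[WZ^{\otimes(n-l)}]\otimes(\beta/\|\beta\|^2)^{\otimes l},\qquad l\le2.$$
Here $W$ is, up to sign, a product of $\Pi^{((k-2)_+)}(x)$, one of $a,\partial a,\partial^2a$, and one of $1,\ell_1,\ell_2$. Hölder's inequality with exponents $8,8,4$ gives $\|W\|_2\lesssim2^k|\varphi|U^{(k-2)_+}$. Lemma 1 now proves (S.11).

For $\varphi\in\Phi$ and $k,n\le2$, contract $A_{k,n}$ with unit vectors first. The same use of Hölder's inequality, after (S.9) if $\tau=0$, then shows that $\|A_{k,n}\|\le C$.

*Step 3 (Hoeffding decomposition).* Substituting $b_t=\beta+e_t$ in (2) gives
$$\hat w_{I,\varphi}(z)=\sum_{k=0}^m\frac{\Pi^{(k)}(\beta'z)}{k!}\binom mk^{-1}\sum_{A\subset I,\,|A|=k}\ \prod_{t\in A}z'e_t.\tag{S.12}$$
Terms indexed by different sets $A$ are orthogonal, and they remain so after integration in $z$. We have $\operatorname{Cov}(e_t)\preceq CI$ and $k!\binom mk\ge(m/e)^k$. By (S.11), the order-$k$ part of $\Xi(a,\varphi)$ has variance at most
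$$\frac{C^k\|A_{k,k}\|_F^2}{(k!)^2\binom mk}\le|\varphi|^2(C\nu)^kU^{2(k-2)_+}.$$
For $k=2$, this is $O(|\varphi|^2\nu^2)$. The sum over $k\ge3$ is $O(|\varphi|^2\nu^3U^2)$. For $k=1$, the contraction argument of Step 2 gives $\|A_{1,1}\|\lesssim|\varphi|$, and hence the sharper bound $O(|\varphi|^2/m)$.

For the vector $\Xi(z,\varphi)$, take $a=1$ and $n=k+1$. Its order-$k$ part has mean squared norm at most $|\varphi|^2\sqrt p\,(C\nu)^kU^{2(k-2)_+}$. This is $O(|\varphi|^2p/T)$ for $k=1$, and it sums to $O(|\varphi|^2\nu p/T)$ over $k\ge2$.

These bounds prove (ii) and (iii), with $A_k=A_{k,k}$ and with $H=A_{1,2}$ taken at $a=1$.

*Step 4 (Bias).* By (S.10), it suffices to bound $\mathbb E[a(Z)(\varphi_U-\varphi)(x)]$. The kernel $\kappa$ has integral one, and its moments of positive order vanish. For $\tau>0$, this gives $\|\varphi_U-\varphi\|_\infty\lesssim U^{-3}\le\nu^{10/9}$.

For $\tau=0$, it suffices to take $\varphi=\mathbf 1\{\cdot>c\}$. The function
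$$\chi(y)=\tfrac12\int(y-u)_+^2\,\kappa(u)\,du-\tfrac12y_+^2$$
decays rapidly in both directions, because the first two moments of $\kappa$ vanish. We have $\varphi_U-\varphi=\psi''$ for $\psi(y)=U^{-2}\chi(U(y-c))$. By (S.9) and the bounded density of $x$ from Lemma S1(a),
$$|\mathbb E[a(Z)\psi''(x)]|\lesssim\|\psi(x)\|_2\lesssim U^{-5/2}=\nu^{10/9}.\qquad∎$$

## S4 Additional results

**Corollary S1 (Optimal policy value with two actions).** *Let $Z$ have a known law satisfying (1), and suppose that $\|\beta\|\le L$ and $|\beta'Z|\le L$. Let $b_1,\dots,b_m$ be IID with mean $\beta$ and covariance at most $LI$. Then $\mathbb E|\beta'Z|$ can be estimated with root mean squared error at most $Cp^{1/4}/\sqrt m$.*

**Proof.** Take $\varphi(y)=\min(|y|,L)$ and $U^2=cm/\sqrt p$ for a small constant $c$. If $U<1$, the estimate zero suffices. Otherwise, integrate (2) against the law of $Z$.

Since $\varphi$ is Lipschitz, (S.10) holds with $j_0=1$ and $|\varphi|=1$, and the bias is $O(1/U)$. By Lemma 1 and (S.12), the variance is at most
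$$U^{-2}\sum_{k\ge1}(CU^2\sqrt p/m)^k\lesssim U^{-2}.\qquad∎$$

In the setting of Lee et al. (2023) with two actions, let $Z$ be the difference of the two centered feature vectors. The optimal value is then $\frac12\mathbb E|\beta'Z|$. Under uniformly random actions, take $b_t$ to be the reward times the chosen feature vector, premultiplied by the inverse of the average covariance matrix. With the context moments known, Corollary S1 shows that $O(\sqrt p/\epsilon^2)$ observations suffice for accuracy $\epsilon$, in place of their bound $\tilde O(2^{C/\epsilon}\sqrt p/\epsilon^5)$.
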